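# Diagonal Linear Transformers Adapt to Unknown Noise at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear transformers trained on regression problems with varying noise levels learn to adapt to the noise, even when each layer has a single head with diagonal weights. It has been unclear how good such an algorithm can be, since the model has no spare coordinate in which to keep a noise estimate. In this paper we show that it needs none. Ridge regression with a data-driven noise estimate corresponds to the negative eigenvector of an indefinite attention matrix, and a diagonal head extracts this eigenvector at a doubly exponential rate. We use this to determine the depth needed for mixed noise regression when the number of examples is a constant multiple, larger than one, of the dimension $d$. A single-head diagonal model with $O(\log\log 1/\epsilon)$ layers comes within $\epsilon+\tilde O(1/d)$ of an oracle that knows the noise level, simultaneously for all noise levels in a bounded range. Full weight matrices and additional heads reduce this depth by at most a constant factor. In contrast, GD$^{++}$ stays a constant away from the oracle at every depth.

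## 1 Introduction

Transformers can solve a new task from examples given in their input. Linear regression has become the standard setting for studying this ability (Garg et al., 2022; Akyürek et al., 2023). In this setting, models made only of linear self-attention layers have been found to run a preconditioned form of gradient descent called GD$^{++}$ (von Oswald et al., 2023; Ahn et al., 2023).

Vladymyrov et al. (2024) showed that these models can do more. They proved that GD$^{++}$ solves least squares to accuracy $\epsilon$ in $O(\log\kappa+\log\log 1/\epsilon)$ layers, where $\kappa$ is the condition number. They then trained linear transformers on sequences whose noise level is unknown and changes from one sequence to the next. Here GD$^{++}$ failed, while models with diagonal weights competed with tuned closed-form baselines and nearly matched models with full weights.

Their guarantee for this problem covers two noise levels, in a limit where the sample covariance is the identity and no linear system has to be solved. They left open how close to optimal these algorithms are, and whether diagonal and full models are equivalent. The difficulty is that the natural algorithm estimates the noise, stores the estimate, and then solves a ridge regression problem. A diagonal model has four parameters per layer, and it can only write over its own data.

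In this paper we show that noise estimation and ridge regression can be carried out as a single eigenvector computation. If the attention scores give the labels a negative weight, the attention matrix is $XX^\top-yy^\top/n$. Its negative eigenvalue is minus a classical estimate of the noise variance, and the eigenvector is the residual of the corresponding ridge regression. This gives a noise-adaptive algorithm with explicit weights that works for any design matrix and finds the ridge solution up to a scalar factor (Theorem 4.1).

Our main result removes the scalar factor and controls the expected loss on the Gaussian problem. With $L$ single-head diagonal layers, the normalized excess loss over the oracle is at most $C\exp(-2^{cL})+\tilde O(1/d)$, uniformly over the noise level (Theorem 5.1). One set of weights is therefore nearly Bayes-optimal for every noise distribution on the given range, including the uniform and categorical ones.

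We also prove a matching lower bound for all linear transformers (Theorem 5.2). The depth needed for excess loss $\epsilon$ is thus $\Theta(\log\log1/\epsilon)$ for diagonal and full models alike, and knowing the noise level would not change this order. Finally, we confirm that GD$^{++}$ can never beat ridge regression with a constant regularizer (Proposition 5.4).

## 2 Preliminaries

We use the architecture and data model of Vladymyrov et al. (2024).

### 2.1 Linear transformers and in-context learning

The context consists of $n$ tokens $e_i=(x_i,y_i)\in\mathbb R^{d+1}$, followed by a query token $(x_q,0)$. A layer with heads $(P_k,Q_k)$ adds to every token $e$ the vector
$$\sum_k\sum_{j=1}^n (e_j^\top Q_ke)\,P_ke_j .$$
There are no MLPs, normalization layers or extra coordinates. The prediction is minus the last coordinate of the query after $L$ layers. We call the unrestricted model **Full**.

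In the **Diag** model, $P=\mathrm{diag}(p_xI,p_y)$ and $Q=\mathrm{diag}(q_xI,q_y)$. Stack the context tokens as the rows of $Z=[X,y]$. A single-head Diag layer is then
$$X\leftarrow X+p_xAX,\qquad y\leftarrow y+p_yAy,\qquad A=q_xXX^\top+q_yyy^\top. \tag{1}$$
**GD$^{++}$** is the special case $q_y=0$.

Every layer multiplies all tokens, including the query, by one matrix that depends on the context. Hence there are a scalar $a^L$ and an *implicit weight vector* $w^L$ such that the final labels are $y^L=a^Ly-Xw^L$ and the prediction is $\langle w^L,x_q\rangle$ (Vladymyrov et al., 2024, Theorem 4.1). Each layer is cubic, so $w^L$ is a polynomial in $(X,y)$ of degree less than $3^L$.

### 2.2 Noisy regression model

The inputs $x_i,x_q$ and the true weights $w_\star$ are independent $N(0,I_d)$. The labels are $y=Xw_\star+\sigma\zeta$ with $\zeta\sim N(0,I_n)$, and the target is $y_q=\langle w_\star,x_q\rangle$. We write
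$$\Sigma=X^\top X,\qquad K=XX^\top,\qquad w(s)=(\Sigma+sI)^{-1}X^\top y .$$
An oracle that knows $\sigma$ uses the posterior mean $w(\sigma^2)$. The *adjusted loss* is the excess over this oracle, which we divide by $\mathbb Ey_q^2=d$:
$$\Delta(\sigma)=\frac1d\,\mathbb E\Big[(\langle w^L,x_q\rangle-y_q)^2-(\langle w(\sigma^2),x_q\rangle-y_q)^2\Big]=\frac1d\,\mathbb E\|w^L-w(\sigma^2)\|^2 .$$
The expectation is over the untruncated Gaussian distribution, and predictions are not clipped.

### 2.3 Mixed noise in the proportional regime

Fix $\gamma_0\in(0,1/2]$ and $t_{\max}>0$. Except in Section 4, we assume
$$\gamma:=d/n\in[\gamma_0,1-\gamma_0],\qquad 0\le\sigma^2/n\le t_{\max}. \tag{2}$$
In this regime $\Sigma/n$ is far from the identity and the noise can be as large as the signal. The experiments of Vladymyrov et al. have $\gamma=1/2$ and train with $\sigma^2/n\le 2.45$.

In the mixed noise problem, $\sigma^2/n$ is drawn for each sequence from a distribution $\pi$ on $[0,t_{\max}]$. We put $\Delta(\pi)=\mathbb E_\pi\Delta(\sigma)$. This is an upper bound on the normalized excess over the Bayes risk for $\pi$.

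Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\gamma_0$ and $t_{\max}$. They may change from line to line.

## 3 Related work

**In-context learning as optimization.** For one layer of linear attention, the optimal predictor is a preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). Lu et al. (2025) analyze one layer in the proportional regime. Deeper transformers can run Newton-type iterations (Fu et al., 2024; Giannou et al., 2024; Vladymyrov et al., 2024). These second-order results concern objectives that are fixed in advance, whereas here the regularizer must be inferred from the context.

**Mixed noise levels.** Besides Vladymyrov et al. (2024), the closest work is that of Bai et al. (2023). For $M$ noise levels, they construct a transformer with $O(\log n)$ layers and $O(M)$ heads that selects among ridge estimators on a validation split and has excess risk $O((\log M/n)^{1/3})$. It uses ReLU attention, MLPs and extra coordinates. In regime (2), Theorem 5.1 gives excess risk $\tilde O(1/n)$ over a continuum of noise levels, with $O(\log\log n)$ layers and one linear head.

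**Expressivity of linear attention.** Gai et al. (2026) represent polynomials of the Gram matrix at the smallest depth allowed by the degree bound $3^L$, using auxiliary feature blocks and many heads. Our upper bounds have neither resource. Our lower bound turns the same degree bound into a bound on the expected loss.

**Classical ingredients.** The noise estimate in Section 4 is a moment estimator of the kind introduced by Fay and Herriot (1979) and Paule and Mandel (1982). In inverse problems it is called the $\chi^2$ principle (Mead and Renaut, 2009). Its eigenvector form is an indefinite analogue of total least squares (Golub and Van Loan, 1980). We also use Chebyshev filtering, the Newton–Schulz iteration (see Higham, 2003, for an indefinite version), and a factorization in the style of cyclic reduction (Buzbee et al., 1970). Computing in the first-order term of a perturbation is a standard device in algebraic complexity (e.g. Bringmann et al., 2018).

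## 4 A single diagonal head performs noise-adaptive ridge regression

Given $X$, the labels have distribution $N(0,K+\sigma^2I)$. Therefore $y^\top(K+\sigma^2I)^{-1}y$ has a $\chi^2_n$ distribution, whatever $X$ and $\sigma$ are. This suggests estimating the noise by the solution $\hat\sigma^2>0$ of
$$y^\top(K+\hat\sigma^2I)^{-1}y=n. \tag{3}$$
The left side decreases in $\hat\sigma^2$, so there is at most one solution. There is one whenever $y$ is outside the range of $X$.

Let $\hat w=w(\hat\sigma^2)$, with residual $r=y-X\hat w=\hat\sigma^2(K+\hat\sigma^2I)^{-1}y$. Equation (3) says that $y^\top r=n\hat\sigma^2$, and so
$$\Big(XX^\top-\frac1nyy^\top\Big)r=-\hat\sigma^2r. \tag{4}$$
The matrix on the left is the attention matrix $A$ in (1) for $(q_x,q_y)=(1,-1/n)$, and it has no other negative eigenvalue. A layer with $p_x=p_y=p$ replaces it by $A(I+pA)^2$. Such layers keep the eigenvectors fixed, and they can amplify the negative eigenvalue without knowing its value.

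**Theorem 4.1.** *Let $(X,y)$ be any data for which (3) has a solution, and let $\nu\ge\|\Sigma\|$ be positive. Consider the single-head Diag model with*
$$Q^l=\mathrm{diag}(I,-1/n),\qquad P^l=-\frac{4\cdot 9^l}{3\nu}I,\qquad l=0,\dots,L-1 .$$
*Define $\phi>0$ by $\sinh^2\phi=\hat\sigma^2/\nu$. Then $a^L>0$ and*
$$\Big\|\frac{w^L}{a^L}-\hat w\Big\|\le\frac{\|\hat w\|}{\Gamma_L-1},\qquad \Gamma_L=\frac{\sinh(3^L\phi)}{3^L\sinh\phi}.$$
*In particular, for $\kappa\ge1$ and $\epsilon\le1$, a depth of $\log_3(\sqrt\kappa\log(2/\epsilon))+O(1)$ gives relative error $\epsilon$ on all such data with $\hat\sigma^2\ge\nu/\kappa$.*

The noise estimate is accurate for every design.

**Lemma 4.2.** *Let $X$ be any matrix of rank $d<n$, and let $y\sim N(0,K+\sigma^2I)$ with $\sigma>0$. Then $|\sigma^2/\hat\sigma^2-1|\le|V_1-n|/V_2$ for random variables $V_1\sim\chi^2_n$ and $V_2\sim\chi^2_{n-d}$.*

Theorem 4.1 does not yet solve the in-context problem. The model predicts with $w^L\approx a^L\hat w$, and the factor $a^L$ is large and depends strongly on the unknown noise. Dividing by it without extra coordinates, and without losing the rate, is the main technical step of the paper.

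## 5 Optimality of diagonal attention matrices

**Theorem 5.1.** *Assume (2) and $d\ge3$. For every $L$ there is a single-head Diag linear transformer with $L$ layers such that*
$$\sup_{0\le\sigma^2\le t_{\max}n}\Delta(\sigma)\ \le\ C\exp(-2^{cL})+\frac{(\log d)^C}{d}.$$

The weights do not depend on the noise distribution, and the range includes $\sigma=0$. In particular, $O(\log\log d)$ layers bring the model within $\tilde O(1/d)$ of the Bayes risk for every $\pi$ at once.

### 5.1 Understanding the construction: recovering the scale

The construction has four stages, each with $O(\log\log1/\epsilon)$ layers.

1. Layers with the attention matrix (4) send all its positive eigenvalues to $1$. This reduces the problem to a plane that contains $r$. It also multiplies the component along $r$ by an unwanted factor $g(-\hat\sigma^2/n)$, where $g$ is a known polynomial of very high degree.
2. GD$^{++}$ layers turn the label vector into the direction of this plane that is orthogonal to $r$. Its length then reveals $u=\|\hat w\|^2/n$.
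3. One layer makes the token matrix nearly rank one. The norms of $X$ and $y$ now act as two scalar registers, and $r$ is stored in the small deviation from rank one. For Gaussian inputs, the Marchenko–Pastur equation gives
$$\hat\sigma^2/n\approx\tau(u):=\frac{(\gamma-u)(1-u)}{u}. \tag{5}$$
The registers compute $\tau(u)$. They then *run Stage 1 again* on this number, which reproduces the unwanted factor, and the stored vector is divided by it.
4. The rank-one part is projected out, leaving $y^L\approx r$.

The model never divides by the noise level. This is why the depth does not grow as $\sigma\to0$.

### 5.2 Full matrices save at most a constant factor

**Theorem 5.2.** *Assume (2), and let $\sigma^2/n\ge t_{\min}>0$. Every Full linear transformer with $L\ge1$ layers and any number of heads satisfies*
$$\Delta(\sigma)\ge\exp(-CL3^L)-C/d^2,$$
*where $C$ also depends on $t_{\min}$. This holds even if the weights depend on $\sigma$.*

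If $\pi$ is not concentrated at zero, it gives positive mass to some interval $[t_{\min},t_{\max}]$. The two theorems then give the following.

**Corollary 5.3.** *Fix $\pi$ with $\pi(\{0\})<1$. For $(\log d)^C/d\le\epsilon\le c$, the least depth at which $\Delta(\pi)\le\epsilon$ can be achieved is $\Theta(\log\log1/\epsilon)$. This holds both for single-head Diag models and for Full models with any number of heads. The constants may depend on $\pi$.*

### 5.3 GD$^{++}$ cannot adapt

The only parameter that separates a diagonal head from GD$^{++}$ is $q_y$. A short argument shows that it is necessary.

**Proposition 5.4.** *At every depth, the adjusted loss $\Delta(\pi)$ of GD$^{++}$ is at least that of ridge regression with the constant regularizer $\mathbb E_\pi\sigma^2$. Under (2) and for $d\ge C$, this is at least $c\,\mathrm{Var}_\pi(\sigma^2/n)$.*

## 6 Conclusions

We have shown that a single diagonal head is enough to adapt to unknown noise at a second-order rate, and that no linear transformer improves the order of the depth. The reason is that an indefinite attention matrix encodes both the noise estimate and the ridge solution in one eigenpair. These results are consistent with the ordering seen in experiments, where Diag and Full are close and GD$^{++}$ stalls.

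Our results have limitations. They describe the best achievable loss, and we do not claim that training finds our weights. The construction for Theorem 5.1 assumes exact arithmetic, uses very large weights, and has constants too large to say anything about $d=10$. Corollary 5.3 leaves room for a constant-factor advantage of Full. Finally, Theorem 4.1 holds for any design, but our way of recovering the scale uses (5) and $n>d$. Whether the same depth suffices for an unknown input covariance is open.

## A Proofs from Sections 4 and 5

### A.1 Conventions

Matrix norms are operator norms unless marked $F$. We write $y_\perp$ for the projection of $y$ onto $\ker K$, and $\epsilon_k=2^{-2^k}$.

**Units.** We replace $X,y$ by $X/\sqrt n,\ y/n$, and every weight vector $w$ by $w/\sqrt n$. The layer parameters absorb this change. With $t=\sigma^2/n$, the model becomes $y=Xw_\star+\sqrt t\,\zeta$, where all entries of $X,w_\star,\zeta$ are independent $N(0,1/n)$. Thus
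$$y\mid X\sim N\big(0,(K+tI)/n\big),\qquad \gamma\Delta=\mathbb E\|w^L-w(t)\|^2 .$$
Let $\psi(s)=y^\top(K+sI)^{-1}y$. Equation (3) reads $\psi(\hat t)=1$, where $\hat t=\hat\sigma^2/n$. Put
$$\hat w=w(\hat t),\quad u=\|\hat w\|^2,\quad r=y-X\hat w,\quad J=\mathrm{diag}(I,-1),\quad H=ZJZ^\top=K-yy^\top .$$
Since $r=\hat t(K+\hat tI)^{-1}y$, we have
$$Z^\top r=\hat t\,(\hat w,1),\qquad \|r\|^2=\hat t(1-u),\qquad Hr=-\hat t\,r. \tag{6}$$
In particular $u<1$.

**Standard tools.** Besides the Bernstein, McDiarmid and Gaussian Poincaré inequalities, we use three facts.

- **(F1)** With probability at least $1-2e^{-ns^2/2}$, all singular values of $X$ are within $\sqrt\gamma+s$ of $1$ (Davidson and Szarek, 2001).
- **(F2)** A polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\mathbb Ef^4\le9^D(\mathbb Ef^2)^2$ (Janson, 1997). By Minkowski's inequality, the same holds for the norm of a vector of such polynomials.
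- **(F3)** On an interval of length $\ell$, a polynomial of degree at most $D$ satisfies $\max|f'|\le(2D^2/\ell)\max|f|$ (Markov's inequality; Borwein and Erdélyi, 1995).

### A.2 Proofs of Theorem 4.1 and Lemma 4.2

*Proof of Theorem 4.1.* In the new units the layers have $Q=J$ and $P^l=p_lI$, where $p_l=-4\cdot9^l/(3\nu)$ and $\nu$ has been divided by $n$. Let $G=Z^\top Z$. Layer $l$ multiplies $Z$ on the right by $I+p_lJG$, and it replaces $JG$ by $JG(I+p_lJG)^2$. So the network multiplies the input by $g(JG)$, where
$$g(h)=\prod_{l<L}(1+p_lh_l),\qquad h_0=h,\quad h_{l+1}=h_l(1+p_lh_l)^2 .$$
The identity $\sin3\vartheta=3\sin\vartheta\,(1-\frac43\sin^2\vartheta)$ gives $g(\nu\sin^2\vartheta)=\sin(3^L\vartheta)/(3^L\sin\vartheta)$. Hence $|g|\le1$ on $[0,\nu]$, and $g(-\hat t)=\Gamma_L$.

The matrix $JG$ is self-adjoint for the form $[\theta,\theta']=\theta^\top J\theta'$. By (6), the vector $\hat\theta=(-\hat w,1)$ satisfies $JG\hat\theta=-\hat t\hat\theta$ and $[\hat\theta,\hat\theta]=u-1<0$. So the form is positive definite on the orthogonal complement of $\hat\theta$, and this complement is invariant under $JG$. The eigenvalues of $JG$ there are nonnegative, since $[\theta,JG\theta]=\|Z\theta\|^2$. They are at most $\nu$, since the nonzero ones are eigenvalues of $H\preceq K$.

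Write the last basis vector as $\hat\theta/(1-u)+\theta_+$. Then $[\theta_+,\hat\theta]=0$ and $[\theta_+,\theta_+]=u/(1-u)$. Let $g(JG)\theta_+=(-w',a')$. This vector is also orthogonal to $\hat\theta$, so $a'=\langle w',\hat w\rangle$ and
$$(1-u)\|w'\|^2\le\|w'\|^2-a'^2\le\frac u{1-u}.$$
Now $(-w^L,a^L)=\Gamma_L\hat\theta/(1-u)+(-w',a')$. Therefore
$$a^L\ge\frac{\Gamma_L-u}{1-u},\qquad\|w^L-a^L\hat w\|=\|(I-\hat w\hat w^\top)w'\|\le\frac{\|\hat w\|}{1-u}.$$
Dividing gives the error bound. The depth bound follows because $\Gamma_L$ increases with $\phi$, and $\phi=\Theta(\kappa^{-1/2})$ when $\sinh^2\phi=1/\kappa\le 1$. ∎

*Proof of Lemma 4.2.* By the resolvent identity,
$$|\psi(t)-1|=|\hat t-t|\;y^\top(K+tI)^{-1}(K+\hat tI)^{-1}y\ \ge\ \Big|\frac t{\hat t}-1\Big|\,\frac{\|y_\perp\|^2}{t}. \tag{7}$$
Take $V_1=n\psi(t)$ and $V_2=n\|y_\perp\|^2/t$. ∎

### A.3 Proof of Theorem 5.1: the construction

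Let $b\in(0,1)$ be the constant from Lemma A.5 below. Call the data *regular* if
$$bI\preceq\Sigma\preceq I/b,\qquad 0<\hat t\le2t_{\max},\qquad\|y_\perp\|^2\ge b\hat t,\qquad u\ge b .$$
This subsection proves a deterministic statement.

**Proposition A.1.** *For every $k\ge C$ there is a single-head Diag model with at most $Ck$ layers such that, on all regular data with $|\tau(u)-\hat t|\le c$,*
$$\|w^L-\hat w\|\le C^k\Big(|\tau(u)-\hat t|+\epsilon_k/\sqrt{\hat t}\Big).$$

We first collect the tools and then give the four stages.

**Rescalings.** We allow ourselves to multiply $X$ and $y$ by positive constants between layers. This needs no extra layers, because a layer with scores $(q_x,q_y)$ acting on $(B_xX,B_yy)$ is simulated by one with scores $(B_x^2q_x,B_y^2q_y)$ acting on $(X,y)$. The true final labels equal the ones we describe divided by $B_0$, the product of all rescalings of $y$. Stage 4 accounts for $B_0$.

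**Blocks.** A *$k$-block* is a sequence of $O(k)$ layers and rescalings in which all layer parameters, rescaling factors and reciprocals of rescaling factors have size at most $\exp(O(2^k))$. One such step turns a bound $M\ge1$ on the state into $\exp(O(2^k))M^3$, and it multiplies the Lipschitz constant by at most $\exp(O(2^k))M^2$. Induction gives two crude bounds.

- **(B1)** On inputs of norm $O(1)$, a $k$-block is Lipschitz with constant $\exp(C^k)$.
- **(B2)** If the input is a polynomial in a parameter $\delta$ whose coefficient norms sum to $O(1)$, then the coefficient norms of the output sum to at most $\exp(C^k)$.

**Filters.** A *filter* is a sequence of affine functions $\varphi_l$ with $\varphi_l(0)>0$. Its iterates and its *gain* are
$$h_0=h,\qquad h_{l+1}=h_l\varphi_l(h_l)^2,\qquad g(h)=\prod_l\varphi_l(h_l).$$
The last iterate is $hg(h)^2$. Each step costs one layer and one rescaling. Run with $p_x=p_y$ and any fixed scores, the filter maps $Z$ to $g(A)Z$. Run with $p_y=q_y=0$, it maps $X$ to $g(K)X$. Run with $p_x=q_x=0$, it maps $y$ to $g(\|y\|^2)y$.

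The Newton–Schulz step is $\varphi(h)=(3-h)/2$, with iteration map $N(h)=h(3-h)^2/4$. On $[0,1]$ this map is increasing and satisfies
$$N(h)\le\tfrac94h,\qquad 1-N(h)=(1-h)^2\,\frac{4-h}4. \tag{8}$$
Also $N(h)\ge\frac32h$ on $[0,\frac12]$. So for any interval $[\mu,\nu]\subset(0,\infty)$, a rescaling and $k+O(1+\log(\nu/\mu))$ steps give a positive gain with $1-\epsilon_k\le hg(h)^2\le1$ on that interval. We call this a *normalizing filter*.

**Lemma A.2.** *On regular data, $\|Z\|\le C$ and $u\le1-b$. The matrix $H$ has $d$ positive eigenvalues, all in $[b^2/2,1/b]$, and the single negative eigenvalue $-\hat t$.*

*Proof.* From $\psi(\hat t)=1$ we get $\|y\|^2\le\|K\|+\hat t$. From $\|r\|\ge\|y_\perp\|$ and (6) we get $1-u\ge b$. Since $Z$ has full column rank, $H$ has as many positive and negative eigenvalues as $J$. Also $H\preceq K\preceq I/b$. An eigenvalue $z\in(0,b^2/2)$ is not an eigenvalue of $K$, so it would satisfy $\psi(-z)=1$. But
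$$\frac{\psi(-z)-1}{z+\hat t}=y^\top(K-zI)^{-1}(K+\hat tI)^{-1}y\le-\frac{\|y_\perp\|^2}{z\hat t}+\frac{\psi(\hat t)}{b-z}\le-\frac bz+\frac1{b-z}<0.\qquad∎$$

A normalizing filter would make the negative eigenvalue explode. The next lemma keeps it under control.

**Lemma A.3.** *There is $c_1>0$ such that for every $m\ge1$ some filter with $2m+O(1)$ steps, taken from a fixed finite set, has the following properties.*

1. *On $[b^2/2,1/b]$, we have $g>0$ and $1-\epsilon_m\le hg(h)^2\le1$.*
2. *On $I_0=[-3t_{\max},c_1]$, every factor $\varphi_l(h_l)$ is positive, $|h|g(h)^2\le\frac13$, $C^{-m}\le g\le C^m$ and $|g'|\le C^m$.*

*Proof.* Denote the current images of $[b^2/2,1/b]$ and $[-3t_{\max},0]$ by $[\mu,\nu]$ and $[-\nu_-,0]$. Start with a normalizing filter of constant length that makes $\log(\nu/\mu)\le e^{-4}/8$.

While $\nu/\nu_-<3$, apply the step $\varphi(h)=1+h/(3\nu_-)$. Its iteration map is increasing on $[-\nu_-,\infty)$. It multiplies $\nu_-$ by $4/9$, does not decrease $\nu$, and multiplies $\log(\nu/\mu)$ by at most $1+2\nu/(3\nu_-)$. The ratios $\nu/\nu_-$ at these steps are below $3$ and grow by factors of at least $9/4$. So the loop has constant length, and the ratios sum to less than $6$. Hence $\log(\nu/\mu)\le1/8$ at the end.

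After a rescaling, the two intervals lie in $[\frac78,1]$ and $[-\frac13,0]$. All factors so far are positive on both. By continuity there is $c_1>0$ such that the factors are also positive on $[0,c_1]$ and this interval is mapped into $[0,\frac1{10}]$.

Now apply $m$ times the step $\varphi(h)=(1+h)/2$ followed by a Newton–Schulz step. The first has iteration map $E(h)=h(1+h)^2/4$. On $[0,1]$, convexity gives $1-E(h)\le2(1-h)$, so (8) gives $0\le1-N(E(h))\le4(1-h)^2$. The quantity $4(1-h)$ starts at most $\frac12$ and is at least squared in each round, which proves the first claim.

On $[-\frac13,\frac1{10}]$ we have $|E(h)|\le0.31|h|$ and then $|N(E(h))|\le2.5|E(h)|\le|h|$. Both maps preserve signs, so this interval is invariant. On $I_0$, all iterates are therefore bounded and all factors lie in $[1/C,C]$. The second claim follows, using the chain rule for $g'$. ∎

The last tool describes layers acting on a nearly rank-one state.

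**Lemma A.4.** *Suppose the state is a polynomial in $\delta$ of the form*
$$X=\xi ef^\top+\delta X_1+\cdots,\qquad y=\eta e+\delta y_1+\cdots,$$
*where $e,f$ are unit vectors and $\xi\ne0$. Define the stored vector*
$$v=(I-ee^\top)\big(y_1-(\eta/\xi)X_1f\big).$$
*Apply a layer (1), put $h=q_x\xi^2+q_y\eta^2$, and assume $1+p_xh\ne0$. The new state has the same form, with the same $e,f$, and*
$$\xi'=(1+p_xh)\xi,\qquad\eta'=(1+p_yh)\eta,\qquad v'=\Big(1+\frac{(p_y-p_x)q_y\eta^2}{1+p_xh}\Big)v .$$

*Proof.* We have $A=hee^\top+\delta(ze^\top+ez^\top)+\cdots$, where $z=q_x\xi X_1f+q_y\eta y_1$. This gives $\xi'$ and $\eta'$.

Let $\Pi=I-ee^\top$ and $\tilde x=\Pi X_1f/\xi$. Then $\Pi y_1=v+\eta\tilde x$ and $\Pi z=h\tilde x+q_y\eta v$. Comparing first-order terms gives $\Pi X_1'f=\xi(\tilde x+p_x\Pi z)$ and $\Pi y_1'=\Pi y_1+p_y\eta\Pi z$. Equivalently,
$$\tilde x'=\tilde x+\frac{p_xq_y\eta}{1+p_xh}v,\qquad\Pi y_1'=\eta'\tilde x+(1+p_yq_y\eta^2)v .$$
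Substitute these into $v'=\Pi y_1'-\eta'\tilde x'$. ∎

*Proof of Proposition A.1.* Put $S=\sqrt{u/(1-u)}$, $\bar S=1/\sqrt{1-u}$ and $f_0=\hat w/\|\hat w\|$. Then $\bar S^2=1+S^2$, and $c\le S\le C$ by Lemma A.2.

**Stage 1: reduction to a plane.** Run the filter of Lemma A.3 with $p_x=p_y$ and scores $(1,-1)$. Its parameter $m=O(k)$ is chosen in Stage 2. From now on $g$ denotes its gain, and we put $\hat g=g(-\hat t)$ and $\beta=\hat g\sqrt{\hat t}\in(0,1)$.

The columns of $Z$ lie in the range of $H$. So the output $g(H)Z$ is within $C\epsilon_m$ of $Z^\circ=g^\circ(H)Z$, where $g^\circ(h)=h^{-1/2}$ for $h>0$ and $g^\circ(h)=\hat g$ otherwise.

We compute $Z^\circ$. Let $\Pi_+$ project onto the positive eigenspaces of $H$, and let $e_-=r/\|r\|$. By (6),
$$Z^{\circ\top}e_-=\beta\,(Sf_0,\bar S),\qquad\beta e_-=\hat g\bar S\,r,\qquad Z^\circ JZ^{\circ\top}=\Pi_+-\beta^2e_-e_-^\top. \tag{9}$$
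Write $\Pi_+Z^\circ=[X_+,y_+]$. From $\Pi_+Z^\circ JZ^{\circ\top}e_-=0$ we get $y_+=\sqrt u\,X_+f_0$. Therefore
$$\Pi_+=X_+X_+^\top-y_+y_+^\top=X_+(I-uf_0f_0^\top)X_+^\top .$$
So $W=X_+(I-uf_0f_0^\top)^{1/2}$ has orthonormal columns, all orthogonal to $e_-$. With $e_+=Wf_0$, we obtain
$$X^\circ=xf_0^\top+W(I-f_0f_0^\top),\qquad x=\bar Se_++\beta Se_-,\qquad y^\circ=Se_++\beta\bar Se_- .$$

**Stage 2: turning the labels toward $e_+$.** Let $s=\|x\|^2=1+(1+\beta^2)S^2$, which lies in $[1+b,s_{\max}]$ for a constant $s_{\max}$. The vector $y^\circ$ is the sum of a multiple of $x$ and a vector in the kernel of $X^\circ X^{\circ\top}$. Since $\langle x,y^\circ\rangle=(1+\beta^2)S\bar S$, multiplying the first component by $1/(1-s)$ gives
$$y^\circ+\frac{\langle x,y^\circ\rangle}{1-s}x=y^\circ-\frac{\bar S}Sx=-\frac{e_+}S .$$

We first show how to do this on the input $Z^\circ$. Rescale $X$ so that the nonzero eigenvalues $s$ and $1$ of $K$ become $h_0=s/s_{\max}$ and $z_0=1/s_{\max}$. Let $h_j,z_j$ be their iterates under $N$. The $z_j$ do not depend on the data.

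Since $N(1)=N(4)=1$ and $N(3)=0$, the equation $N(h)=N(z_j)$ has two further real roots $z_j'\in(1,3)$ and $z_j''\in(3,4)$. Thus
$$1-N(h)/z_{j+1}=(1-h/z_j)(1-h/z_j')(1-h/z_j'').$$
Round $j=0,1,\dots$ consists of the three layers
$$y\leftarrow(I-K/z_j')y,\qquad y\leftarrow(I-K/z_j'')y,\qquad X\leftarrow\tfrac12(3I-K)X .$$
After $j$ rounds, apply $y\leftarrow y-Ky/(1-z_j)$. The kernel component of $y$ is unchanged. The factors on the component along $x$ telescope to
$$\frac{1-h_j/z_j}{1-s}\Big(1-\frac{h_j}{1-z_j}\Big)=\frac1{1-s}\Big(1-\frac{1-h_j}{1-z_j}\Big)\Big(1-\frac{1-h_j}{z_j}\Big).$$
The ratio $(1-h_j)/(1-z_j)$ starts below $1-c$. By (8) and $h_j\ge z_j$, it is at least squared in each round, and so is $1-z_j$. Hence with $j=k+O(1)$ the output is within $C\epsilon_k$ of
$$X^\dagger=\frac{x}{\sqrt s}f_0^\top+W(I-f_0f_0^\top),\qquad y^\dagger=-\frac{e_+}S. \tag{10}$$

By (8) we also have $1-z_j\ge\exp(-C2^k)$, so this stage is a $k$-block that does not depend on $m$. Choose $m=C_1k$, with $C_1$ large enough that the Lipschitz constant in (B1) times $\epsilon_m$ is at most $\epsilon_k$. Then the actual state after Stage 2 is also within $C\epsilon_k$ of (10).

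**Stage 3: removing the gain.** Let $(X,y)$ be this actual state. Apply $X\leftarrow\delta X+yy^\top X$, which is one layer and one rescaling. The number $\delta>0$ is chosen in Stage 4, and the rest of Stage 3 does not depend on it. The state now has the form in Lemma A.4, with $e=y/\|y\|$ and
$$\xi=\|y\|\,\|X^\top y\|,\qquad\eta=\|y\|,\qquad v_0=-\frac{(I-ee^\top)XX^\top y}{\|X^\top y\|^2}.$$
These expressions are Lipschitz near (10), where $\|X^\top y\|=\bar S/(S\sqrt s)$ and $v_0=\beta S^2e_-/\bar S$. Using (9), we get
$$c\le\xi\le C,\qquad\eta=1/S+O(\epsilon_k),\qquad v_0=\hat gS^2r+O(\epsilon_k). \tag{11}$$

Later layers and rescalings multiply the stored vector by scalars. We write it as $v=B\rho\,v_0$, where $B>0$ collects factors that do not depend on the data, and we track $(\xi,\eta,\rho)$. Lemma A.4 provides the following operations, where $q_x,q_y,\omega\ge0$ are constants and $(q_x,q_y)\neq(0,0)$.

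| Operation | New value of $(\xi,\eta,\rho)$ |
|---|---|
| $\mathsf N_x$ | $(1,\ \eta,\ \rho)$ |
| $\mathsf N_y$ | $(\xi,\ 1,\ \rho/\eta)$ |
| $\mathsf N_{q_x,q_y}$ | $(\xi/\sqrt h,\ \eta/\sqrt h,\ \rho)$, where $h=q_x\xi^2+q_y\eta^2$ |
| $\mathsf U_\omega$ | $(\xi,\ \xi^2\eta,\ (\omega+\eta^2)\rho)$ |
| $\mathsf V_\omega$ | $((\omega+\eta^2)\xi,\ \eta,\ \rho/(\omega+\eta^2))$ |

The first three are normalizing filters, run on $X$ alone, on $y$ alone, and with $p_x=p_y$. They are $k$-blocks with relative error $O(\epsilon_k)$ for all $\xi,\eta\in[C^{-k},C^k]$.

For the last two, put $\omega'=\omega+\epsilon_k$. For $\mathsf U_\omega$, use the layer $(p_x,p_y,q_x,q_y)=(0,1,\epsilon_k^{-2},1/\omega')$ and rescale $y$ by $\epsilon_k^2$. For $\mathsf V_\omega$, use $(1,0,0,1/\omega')$ and rescale $X$ by $\omega'$. Both have relative error $O(\epsilon_k)$ for $\xi,\eta\in[c,C]$.

We run the following program.

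| Operations | $\xi$ | $\eta$ | $\rho$ |
|---|---|---|---|
| $\mathsf N_x$ | $1$ | $1/S$ | $1$ |
| $\mathsf U_0$ twice | $1$ | $1/S$ | $1/S^4$ |
| $\mathsf V_0$ | $1/S^2$ | $1/S$ | $1/S^2$ |
| $\mathsf N_{1,1}$ | $1/\bar S$ | $\sqrt u$ | $1/S^2$ |
| $\mathsf N_x$, then $\mathsf U_{\sqrt\gamma}$ | $1$ | $\sqrt u$ | $(\sqrt\gamma+u)/S^2$ |
| $\mathsf V_{\sqrt\gamma}$ | $\sqrt\gamma+u$ | $\sqrt u$ | $1/S^2$ |
| $\mathsf N_{0,1}$ | $(\sqrt\gamma+u)/\sqrt u$ | $1$ | $1/S^2$ |

This is a fixed number of smooth maps, and all values lie in $[c,C]$. So the actual registers are within $O(\epsilon_k)$ of the last row. For that row,
$$-\xi^2+(1+\sqrt\gamma)^2\eta^2=1+\gamma-u-\gamma/u=-\tau(u).$$

Now run the filter of Stage 1 again, with $p_x=p_y$ and scores $(-1,(1+\sqrt\gamma)^2)$. Its argument is $-\tau(u)+O(\epsilon_k)$. This lies in $I_0$, because $|\tau(u)-\hat t|\le c$ and $k\ge C$. By Lemmas A.3 and A.4, the filter leaves $\rho$ unchanged and multiplies $\xi$ and $\eta$ by $\tilde g\,(1+O(C^k\epsilon_k))$, where $\tilde g=g(-\tau(u))$.

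Finally apply $\mathsf N_y$ and $\mathsf N_x$. This gives $\xi,\eta=1+O(\epsilon_k)$ and $\rho=(1+O(C^k\epsilon_k))/(\tilde gS^2)$. By (11),
$$v/B=(\hat g/\tilde g)\,r+O(C^k\epsilon_k). \tag{12}$$

**Stage 4: reading out the stored vector.** Apart from its first step, Stage 3 is a $k$-block. By (B2) there is $M=\exp(C^k)$ that bounds the sum of the coefficient norms of the current state. We take it large enough to bound $B^{\pm1}$ and $B_0^{\pm1}$ as well; there will be no further rescalings of $y$. Choose $j=C_2k$ and $\delta=\epsilon_j$, with $C_2$ large enough that $3^jM^3\delta\le\epsilon_k$.

The current matrix $K$ equals $\xi^2ee^\top+\delta\xi(X_1fe^\top+ef^\top X_1^\top)+O(M^2\delta^2)$. By first-order perturbation of a simple eigenvalue, its top unit eigenvector is
$$e'=e+\delta(I-ee^\top)X_1f/\xi+O(M^2\delta^2).$$
Consequently $(I-e'e'^\top)y=\delta v+O(M^2\delta^2)$. All singular values of $X$ except the first are $O(M\delta)$.

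Put $\Lambda=B_0/(B\delta)\ge1$ and apply three steps.

1. Apply the layer $y\leftarrow(1+(\Lambda-1)\|y\|^2)y$. It multiplies $y$ by $\Lambda(1+O(\epsilon_k))$.
2. Run on $X$ a normalizing filter for $[\frac12,2]$ with accuracy $\epsilon_{j+1}=\delta^2$. It has $j+O(1)$ steps, so by (8) it leaves $K=e'e'^\top+O(3^jM^2\delta^2)$.
3. Apply $y\leftarrow y-Ky$.

Dividing by $B_0$ and using (12), the true final labels are
$$y^L=(1+O(\epsilon_k))\big(v/B+O(3^jM^3\delta)\big)=\lambda r+O(C^k\epsilon_k),\qquad\lambda=\hat g/\tilde g .$$
The total depth is $O(k)$, and no parameter depends on the data.

It remains to pass from labels to weights. We have $y^L-\lambda r=(a^L-\lambda)y-X(w^L-\lambda\hat w)$. Projecting onto $\ker K$ and using $\|y_\perp\|^2\ge b\hat t$ gives $|a^L-\lambda|\le C^k\epsilon_k/\sqrt{\hat t}$. Since $\Sigma\succeq bI$, a bound of the same form holds for $\|w^L-\lambda\hat w\|$. Finally $|\lambda-1|\le C^k|\tau(u)-\hat t|$ by Lemma A.3, and $\|\hat w\|<1$. ∎

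### A.4 Proof of Theorem 5.1: the expected loss

For $t>0$ let $R=(K+tI)^{-1}$, $F=X^\top R$ and $\bar u=\frac1n\mathrm{tr}(KR)$. Then $w(t)=Fy$ and $t\,\mathrm{tr}R=n(1-\bar u)$. Write $\partial_{ia}=\partial/\partial X_{ia}$. Differentiating the resolvent gives
$$\sum_i\partial_{ia}R_{ij}=-\big((\mathrm{tr}R)F+FR\big)_{aj},\qquad\sum_a\partial_{ia}F_{aj}=\big(n(\gamma-\bar u)R-F^\top F\big)_{ij}. \tag{13}$$

**Lemma A.5.** *There is a constant $b\in(0,1)$ such that the following holds for $0<t\le t_{\max}$ and $d^{-1/2}\le\theta\le c$. With probability at least $1-Ce^{-cd\theta^2}$, the data are regular, $\hat t\ge t/2$, and*
$$|\tau(u)-\hat t|+\|\hat w-w(t)\|\le C\theta .$$

*Proof.* By (F1) we may assume $cI\preceq\Sigma\preceq CI$. Given $X$, each of $\psi(t)$, $\|y_\perp\|^2/t$ and $\|w(t)\|^2$ has the form $\frac1n\sum_ic_iz_i^2$, with independent standard Gaussians $z_i$ and $c_i\in[0,1]$. Their conditional means are $1$, $1-\gamma$ and $\bar u$. By Bernstein's inequality we may assume that each is within $\theta$ of its mean.

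By eigenvalue interlacing, replacing one column of $X$ changes $\bar u$ by at most $2/n$. So $\mathrm{Var}\,\bar u\le C/n$, and by McDiarmid's inequality we may assume $|\bar u-\mathbb E\bar u|\le\theta$.

On this event, (7) gives $|t/\hat t-1|\le C\theta$. Since $w(t)-\hat w=(\hat t-t)(\Sigma+tI)^{-1}\hat w$, we get $\|\hat w-w(t)\|\le C\theta$, and hence $|u-\mathbb E\bar u|\le C\theta$.

Apply Gaussian integration by parts to $\bar u=\frac1n\sum_{i,a}X_{ia}F_{ai}$. By (13),
$$t\,\mathbb E\bar u=\mathbb E\big[(\gamma-\bar u)(1-\bar u)\big]-t\,\mathbb E\|F\|_F^2/n^2 .$$
Here $t\|F\|_F^2\le d/4$. Together with the bounds above, this gives
$$|\hat tu-(\gamma-u)(1-u)|\le C\theta .$$
In particular $(2+2t_{\max})u\ge\gamma-C\theta$, so $u\ge c$. Dividing by $u$ gives $|\tau(u)-\hat t|\le C\theta$. All regularity conditions now hold for a small enough constant $b$. ∎

*Proof of Theorem 5.1.* The model with zero weights has $\Delta\le1$, so we may assume that $d$ and $L$ exceed a large constant. Take the model of Proposition A.1 for some $k$ with $C\le k\le\lceil\log_2\log_2d\rceil$. Its output $w^L$ is a polynomial of degree at most $D=C^k$ in the Gaussian variables $(X,w_\star,\zeta)$.

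*Noise levels $t\in[\epsilon_k,t_{\max}]$.* Choose $\theta^2=C(D+\log d)/d$ so that the event $\mathcal E$ of Lemma A.5 fails with probability at most $9^{-D}d^{-2}$. This choice is allowed because $C^k$ is polylogarithmic in $d$. On $\mathcal E$, Proposition A.1 gives
$$\|w^L-w(t)\|\le C^k(\theta+\sqrt{\epsilon_k})\le1,$$
and so $\|w^L\|\le3$. Off $\mathcal E$, the Cauchy–Schwarz inequality and (F2) give
$$\mathbb E\big[\|w^L\|^2\mathbf 1_{\mathcal E^c}\big]\le3^D\,\mathbb P(\mathcal E^c)^{1/2}\,\mathbb E\|w^L\|^2\le\frac1d\,\mathbb E\|w^L\|^2 .$$
Thus $\mathbb E\|w^L\|^2\le9+\frac1d\mathbb E\|w^L\|^2$. It follows that $\mathbb E\|w^L\|^2\le18$, and that the contribution of $\mathcal E^c$ is at most $18/d$. Since $w(t)$ is a conditional mean of $w_\star$, we have $\mathbb E\|w(t)\|^4\le3$, so its contribution on $\mathcal E^c$ is also $O(1/d)$. Altogether,
$$\Delta\le C^k\Big(\epsilon_k+\frac{\log d}d\Big). \tag{14}$$

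*Noise levels $t\in[0,\epsilon_k]$.* The risk $\mathcal R(t)=\mathbb E\|w^L-w_\star\|^2$ is an even polynomial in $\sqrt t$. So it is a polynomial in $t$ of degree at most $D$, and it is bounded by $C$ on $[\epsilon_k,t_{\max}]$. By (F3), its $i$-th derivative at $\epsilon_k$ has size at most $C(CD^2)^i$. Taylor's formula gives
$$\mathcal R(t)\le\mathcal R(\epsilon_k)+C\big(e^{CD^2\epsilon_k}-1\big)\le\mathcal R(\epsilon_k)+C^k\epsilon_k .$$
The oracle risk at noise level $\epsilon_k$ is at most $\frac{\epsilon_k}n\mathbb E\,\mathrm{tr}\,\Sigma^{-1}=\epsilon_kd/(n-d-1)\le C\epsilon_k$. Hence $\mathcal R(\epsilon_k)$ satisfies a bound of the form (14). Since $\gamma\Delta\le\mathcal R(t)$, the bound (14) holds on $[0,\epsilon_k]$ as well.

Finally take $k=\min\{\lfloor L/C\rfloor,\lceil\log_2\log_2d\rceil\}$, and pad the model to depth $L$ with layers whose weights are zero. Then (14) is at most $C\exp(-2^{cL})+(\log d)^C/d$. ∎

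### A.5 Proof of Theorem 5.2

Constants in this proof may also depend on $t_{\min}$. For a matrix-valued function $Y$ of $X$, let $\|Y\|_*^2=\frac1n\mathbb E\|Y\|_F^2$, and let $\mathcal H_jY$ be its component of degree $j$ in the Hermite expansion.

We first reduce to estimators that are linear in $y$. Given $X$, Gaussian integration by parts shows that the orthogonal projection of $w^L$ onto linear functions of $y$ is $T(X)y$, where $T(X)=\mathbb E[\nabla_yw^L\mid X]$. Substituting $y=Xw_\star+\sqrt t\zeta$ shows that $T$ is a polynomial in $X$ of degree less than $3^L$. Since $w(t)=Fy$ and $\mathrm{Cov}(y\mid X)\succeq tI/n$,
$$\gamma\Delta\ge\mathbb E\|(T-F)y\|^2\ge t\,\|T-F\|_*^2\ge t\,\|\mathcal H_{3^L}F\|_*^2. \tag{15}$$

We bound the Hermite components of $F$ from below by a recursion. Define operators on $n\times n$ and $d\times n$ matrix functions, respectively, by
$$(\mathcal D_1Y)_{al}=\frac1n\sum_i\partial_{ia}Y_{il},\qquad(\mathcal D_2Y)_{il}=\frac1n\sum_a\partial_{ia}Y_{al}.$$
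Both lower the Hermite degree by one. A scalar function $f$ of pure degree $j$ satisfies $\frac1n\mathbb E\|\nabla_Xf\|_F^2=j\,\mathbb Ef^2$. By the Cauchy–Schwarz inequality and $d\le n$, both operators therefore have norm at most $\sqrt j$ on functions of pure degree $j$.

By (13),
$$\mathcal D_1R=-m_1F-FR/n,\qquad\mathcal D_2F=m_2R-F^\top F/n,$$
where $m_1=\frac1n\mathrm{tr}R$ and $m_2=\gamma-1+tm_1=\frac tn\mathrm{tr}(\Sigma+tI)^{-1}$. Jensen's inequality gives $\mathbb Em_1\ge1/(1+t)$ and $\mathbb Em_2\ge\gamma t/(1+t)$.

We always have $\|R\|,\|F\|\le C$. Since $\nabla_Xm_1=-2R^2X/n$, the Poincaré inequality gives $\mathrm{Var}\,m_1,\mathrm{Var}\,m_2\le C/n^2$. Hence
$$\|\mathcal D_1R+(\mathbb Em_1)F\|_*\le C/n,\qquad\|\mathcal D_2F-(\mathbb Em_2)R\|_*\le C/n .$$
Let $\alpha_j=\|\mathcal H_jR\|_*$ for even $j$ and $\alpha_j=\|\mathcal H_jF\|_*$ for odd $j$. Taking components of degree $j-1$ in these two bounds gives
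$$\sqrt j\,\alpha_j\ge c\,\alpha_{j-1}-C/n,$$
where we may assume $c\le\frac12$. Also $\alpha_0=\|\mathbb ER\|_*\ge\mathbb Em_1\ge c$. By induction,
$$\alpha_j\ge\frac{c^{j+1}}{\sqrt{j!}}-\frac{2C}n .$$
Take $j=3^L$, which is odd, and substitute into (15). ∎

### A.6 Proof of Proposition 5.4

When $q_y=0$, the features at every layer depend only on $X$, and the labels are linear in $y$. So $w^L=T(X)y$ for some matrix $T(X)$. Let $\bar t=\mathbb E_\pi t$. Under the mixture,
$$\mathbb E[yy^\top\mid X]=(K+\bar tI)/n,\qquad\mathbb E[w_\star y^\top\mid X]=X^\top/n .$$
The best estimator that is linear in $y$ is therefore $X^\top(K+\bar tI)^{-1}y=w(\bar t)$. This proves the first claim.

For the second, use $w(\bar t)-w(t)=(t-\bar t)(\Sigma+\bar tI)^{-1}w(t)$. If $s_1,\dots,s_d$ are the eigenvalues of $\Sigma$, then
$$\mathbb E\big[\|w(\bar t)-w(t)\|^2\mid X,t\big]=\frac{(t-\bar t)^2}n\sum_{i=1}^d\frac{s_i}{(s_i+t)(s_i+\bar t)^2}.$$
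By (F1), for $d\ge C$ all $s_i$ lie in $[c,C]$ with probability at least $\frac12$. On that event the right side is at least $c(t-\bar t)^2$. Averaging over $t$ finishes the proof. ∎
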